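# Rare Transitions and the Query Complexity of Exact Inverse Reinforcement Learning with Evaluation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Inverse Reinforcement Learning with Evaluation (IRLE), an agent seeks a best policy in a known Markov decision process by showing pairs of policies to an evaluator with unknown linear preferences. We ask how many comparisons are needed when the evaluator is noiseless, the answer must be exactly optimal, and only stationary deterministic policies may be shown. The worst case is governed by the smallest positive transition or initial probability $p$. With states $\mathcal S$ and actions $\mathcal A$, an expected $\mathrm{poly}(|\mathcal S|,|\mathcal A|)\log(2/p)$ comparisons suffice, whatever the discount factor and the real-valued features, if computation is unrestricted. The factor $\log(2/p)$ cannot be removed. For every discount factor we build an environment with one initial state, $3n+2$ states, two actions, $2n+1$ features and doubly exponentially small $p$, in which every method needs $\Omega(2^n)$ comparisons. The construction also excludes any bound $g(k)\,\mathrm{poly}(|\mathcal S|,|\mathcal A|)$ for $k$ features.**

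## I. Introduction

Reinforcement Learning (RL) turns a reinforcement function into behaviour, but somebody must first supply that function. Inverse RL infers it from an expert's behaviour [2]. When no expert is available, there may still be someone who can say which of two policies is better. Freire da Silva, Reali Costa and Lima [1] called this problem IRL with Evaluation (IRLE). Their Incremental Feasibility algorithm turns each answer into a linear constraint on a weight vector.

The scarce resource in IRLE is the evaluator's attention. The rescue robots of [1] used between 3 and 28 queries, and the count varied with the robot even for a fixed evaluator. No bound on this count is given there. We therefore ask: *which property of a robot's dynamics decides how many queries it needs?* In particular, is a number polynomial in the numbers of states, actions and features always enough?

We keep the conditions of [1]. The evaluator is linear and noiseless, it compares stationary deterministic policies, and the final policy must be exactly optimal. Let $p$ be the smallest positive transition or initial probability. We prove that $\mathrm{poly}(|\mathcal S|,|\mathcal A|)\log(2/p)$ expected queries suffice, by a method whose running time may be exponential. We also prove that without a restriction on $p$, exponentially many queries can be necessary for every method. For two actions and a fixed discount factor, the two bounds agree up to a polynomial in $|\mathcal S|$ whenever $\log(2/p)\le 2^{|\mathcal S|/3}$.

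Section II fixes the model and Section III reviews earlier work. Section IV states the bounds and gives the algorithm. Section V describes the hard environment and shows that transfer from another robot can save exponentially many queries in it. Section VI concludes, and the proofs are in the appendix.

## II. Reinforcement Learning

### A. Features and evaluations

We consider a Markov Decision Process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition probabilities $T$, initial distribution $D$ and discount factor $\gamma\in(0,1)$. We write $p$ for the smallest positive entry of $T$ and $D$. Logarithms are in base 2.

A feature map $\phi:\mathcal S\times\mathcal A\to[0,1]^k$ and a weight vector in
$$\mathcal W=\{\mathbf w\in[0,1]^k:\|\mathbf w\|_1=1\}$$
define the reinforcement $\langle\mathbf w,\phi(s,a)\rangle$. Let $\Pi$ be the set of policies $\pi:\mathcal S\to\mathcal A$. The **occupancy**, **feature expectations** and **evaluation** of $\pi$ are
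$$x^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad \mu(\pi)=\sum_{s,a}x^\pi(s,a)\phi(s,a),\qquad Eval_{\mathbf w}(\pi)=\langle\mathbf w,\mu(\pi)\rangle .$$
A policy is *optimal for* $\mathbf w$ if it maximises $Eval_{\mathbf w}$.

### B. Losses

Let $V^*$ and $Q^*$ be the optimal value functions for $\mathbf w$ [3], and put $y_{\mathbf w}(s,a)=V^*(s)-Q^*(s,a)$. Telescoping along a trajectory gives the standard identity
$$\max_{\pi'\in\Pi}Eval_{\mathbf w}(\pi')-Eval_{\mathbf w}(\pi)=\langle y_{\mathbf w},x^\pi\rangle,\qquad y_{\mathbf w}\ge0. \tag{1}$$

## III. Learning from Comparisons

Shao *et al.* [4] find a near-optimal policy in a finite-horizon MDP with $O(k\log(k/\epsilon))$ comparisons, where $\epsilon$ is the evaluator's precision. They perform binary search over random mixtures of policies, which are not in $\Pi$.

Kane, Lovett, Moran and Zhang [5] classify a finite point set by label and comparison queries. Their upper bounds depend on bit length or margin, and they show that $m$ freely chosen points in $\mathbb R^3$ can require $\Omega(m)$ queries. Cohen-Addad *et al.* [6] give the closest upper bound to ours. They optimise an unknown linear function over $m$ points with $O(\kappa\log\kappa\log m)$ comparisons, where $\kappa$ is the *conic dimension* of the points. They bound $\kappa$ for Boolean points and for points of bounded bit length.

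These results leave our question open in both directions. The points $\mu(\pi)$ may have arbitrary real coordinates, so bit-length bounds do not cover them. They also cannot be chosen freely, since a small MDP generates all of them. Encoding the example of [5] with one action per point gives only a linear lower bound.

We borrow several ideas. Our algorithm adapts the sample-and-eliminate scheme of [5], [6]. Its analysis combines a determinant potential, familiar from linear bandits [7], with (1) and bounds on occupancies, as in analyses of the simplex method [8], [9]. From [5] we also take the aim of making many evaluators induce the same order with one exception each. Doubly exponential scales appear in lower bounds for interior point methods on linear programs [10] and on MDPs [11]. Those bounds concern one family of algorithms with a known objective.

## IV. Query Complexity of IRLE

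The question can be put informally as follows:

> **Given** 1) the dynamics and features of an agent; and 2) an evaluator who ranks any two of its stationary deterministic policies by a hidden weight vector.
>
> **Determine** how many rankings the agent must request to obtain a best policy.

### A. Formal definition

*Definition 1 (Method):* A method knows $\mathcal S,\mathcal A,T,D,\gamma$ and $\phi$, but not the evaluator's vector $\mathbf w^*\in\mathcal W$. A *query* is a pair $\pi,\pi'\in\Pi$, and its answer is the sign of $\langle\mathbf w^*,\mu(\pi)-\mu(\pi')\rangle$. Queries may be adaptive and randomised, and computation is free. The method *succeeds* if it outputs a policy optimal for $\mathbf w^*$. It is *exact* if it succeeds with probability one for every $\mathbf w^*$. The *query complexity* of an instance is the least worst-case expected number of queries of an exact method.

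In [1] the output is a set of weight vectors. Solving the MDP for one of them gives a policy without further queries, so our lower bounds apply to that formulation. Our algorithm returns such a set.

*Definition 2 (Upset sequence):* Policies $\pi_0,\dots,\pi_u$ form an upset sequence if, for each $j\ge1$, there is a $\mathbf w\in\mathcal W$ for which $\pi_j$ is optimal and
$$Eval_{\mathbf w}(\pi_j)>Eval_{\mathbf w}(\pi_0)\ge Eval_{\mathbf w}(\pi_1)\ge\dots\ge Eval_{\mathbf w}(\pi_{j-1}).$$
Let $\tau$ be the largest number of terms of an upset sequence.

The terms are distinct, so $\tau\le|\Pi|$, and $\tau$ depends only on data known to the agent. The definition resembles conic independence [6], but it also requires $\pi_j$ to be optimal. This requirement lets us use (1) in place of bit lengths.

### B. Sieve algorithm

The algorithm in Table I maintains the set $W$ of weights consistent with all answers, an incumbent policy $\hat\pi$, and the set $C$ of policies that might be optimal and beat the incumbent.

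TABLE I

SIEVE ALGORITHM.

> Set $W=\mathcal W$ and $C=\Pi$, and choose any $\hat\pi\in\Pi$.
>
> **Do**
> - Draw $2\tau$ policies from $C$, independently and uniformly.
> - Use queries to sort the draws and $\hat\pi$ from best to worst, and query every consecutive pair.
> - Intersect $W$ with the equation or strict inequality given by each answer.
> - Let $\hat\pi$ be the first policy in the sorted list.
> - Keep $\pi$ in $C$ only if some $\mathbf w\in W$ makes it optimal and strictly better than $\hat\pi$.
>
> **Until** $C$ is empty.
>
> **Return** $\hat\pi$ and the relative interior of $W$.

*Theorem 1:* Let $K=|\mathcal S|^3|\mathcal A|\log(2/p)$. For every $\mathbf w^*\in\mathcal W$, the Sieve algorithm makes
$$O\big(K\log^2K\cdot|\mathcal S|\log|\mathcal A|\big)$$
queries in expectation, with an absolute implied constant. The policy $\hat\pi$ is optimal for $\mathbf w^*$, and so is every optimal policy of every returned weight vector.

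If $K>|\Pi|$, one can instead run a tournament with $|\Pi|-1$ queries. Otherwise $\log K\le|\mathcal S|\log|\mathcal A|$. The query complexity is therefore always
$$O\big(|\mathcal S|^6|\mathcal A|\log^3|\mathcal A|\cdot\log(2/p)\big). \tag{2}$$
Neither $\gamma$, $k$ nor the feature values appear in (2). For deterministic transitions with a fixed or uniform initial state, it is a polynomial in $|\mathcal S|$ and $|\mathcal A|$ alone.

### C. Lower bound

*Theorem 2:* Let $\gamma\in(0,1)$, $n\ge1$ and $d\ge2$. There is an instance with one initial state, $(d+1)n+2$ states, $d$ actions and $2n+1$ features, together with evaluators $\mathbf w^0$ and $\mathbf w^\xi$ for $\xi\in\{1,\dots,d\}^n$, such that:

1. against $\mathbf w^\xi$ with $\xi$ uniformly random, a method making at most $U$ queries succeeds with probability at most $(2U+1)/d^n$;
2. against $\mathbf w^0$, every exact method makes at least $d^n/2$ queries with probability one;
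3. if $d=2$, then $\log(1/p)\le2^n\log(2^{34}n/\gamma^6)$.

Taking $d=2$ gives an exponential lower bound at every fixed discount factor. Fixing $n$ and letting $d$ grow gives order $|\mathcal S|^{(k-1)/2}$ for each odd $k\ge3$, with $|\mathcal A|\le|\mathcal S|$. Hence no bound $g(k)(|\mathcal S||\mathcal A|)^c$ with constant $c$ holds for all instances.

*Corollary 1:* Let $N\ge5$ and $0<p\le1$. Let $\mathcal Q$ be the worst query complexity among instances with discount factor $\gamma$, at most $N$ states, two actions, any number of features, and no positive probability below $p$. For absolute constants $c_1,c_2>0$,
$$c_1\min\Big\{2^{N/3},\ \frac{\log(2/p)}{\log(N/\gamma)}\Big\}\ \le\ \mathcal Q\ \le\ \min\big\{2^N,\ c_2N^6\log(2/p)\big\}.$$

## V. A Hard Rescue Environment

The instance of Theorem 2 is a building with $n$ floors. Floor $i$ has a landing and $d$ rooms $(i,1),\dots,(i,d)$. There is also a roof, counted as landing $n+1$, and an absorbing exit. The robot starts on landing 1. Reaching the roof earns a small bonus, but the robot can only climb by searching rooms, which may be hazardous.

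### A. Environment preparation

Let $E=\binom d2$ and $Z=3^E$. Give the edges of the complete graph on $\{1,\dots,d\}$ the distinct lengths $\ell_{bc}\in\{3^0,\dots,3^{E-1}\}$. Define
$$\alpha=\frac1{2d^2},\qquad\theta=\frac{\gamma\alpha}{2^{Z+1}},\qquad\eta=\frac{\theta^Z}{16},\qquad\rho=\frac{\gamma\alpha}{2nd},\qquad\delta=\frac{\gamma^2\eta\rho}{4^d},$$
$$q_n=\delta,\qquad q_{i-1}=\delta q_i^{\,d},\qquad\lambda_{ib}=(q_i/4)^{d-b}.$$

Table II gives the transitions and costs. All unlisted probability leads to the exit. The listed probabilities of a search sum to at most $2\theta/\gamma+\eta\le1/2$.

TABLE II

TRANSITIONS AND COSTS.

| State | Action | Next state | Cost |
|---|---|---|---|
| landing $i\le n$ | $b$ | room $(i,b)$ with probability $\lambda_{ib}$ | $\gamma\lambda_{ib}q_i$ |
| room $(i,b)$ | 1 (search) | each room $(i,c)$, $c\ne b$, with probability $\theta^{\ell_{bc}}/\gamma$; landing $i+1$ with probability $\eta$ | $h_{ib}$ |
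| room $(i,b)$ | any other (leave) | exit | $0$ |
| roof | any | uniform over all $nd$ rooms | $-\rho$ |
| exit | any | exit | $0$ |

Only the **hazards** $h_{ib}$ depend on the evaluator. With $k=2n+1$, put
$$h_{ib}=2n\,w_{2i}-4n\frac bd\,w_{2i-1}+\frac{b^2}{d^2}.$$
Each cost $c_{\mathbf w}(s,a)$ is affine in $\mathbf w$ and lies in $[-4n,4n]$ on $\mathcal W$. Define $\phi_j=\frac12-c_{\mathbf e_j}/(8n)\in[0,1]$, where $\mathbf e_j$ is the $j$th unit vector. Then $\langle\mathbf w,\phi\rangle=\frac12-c_{\mathbf w}/(8n)$ on $\mathcal W$. Thus the evaluator prefers the policy with the smaller expected discounted cost.

Let $\mathbf w^\xi$ have coordinates $w_{2i-1}=\xi_i/(2nd)$ and $w_{2i}=\xi_i^2/(2nd^2)$, with the last coordinate completing the sum to 1. Its hazards are
$$h_{ib}=(\xi_i-b)^2/d^2 .$$
This evaluator regards room $(i,\xi_i)$ as safe and gives every other room a hazard in $[\alpha,1]$. Let $\mathbf w^0$ be the average of all the $\mathbf w^\xi$. All its hazards lie in $[\alpha,1]$.

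### B. Learning weight vectors

On floor $i$, a policy chooses an entry room $\sigma_i$ and a set $I_i$ of rooms to search. We identify policies that make the same choices, since they differ only in duplicate actions. Let $\pi^\xi$ be the policy with $\sigma_i=\xi_i$ and $I_i=\{\xi_i\}$ for all $i$.

The appendix shows that $\pi^\xi$ is the unique optimal policy for $\mathbf w^\xi$, while $\mathbf w^\xi$ and $\mathbf w^0$ order all other policies identically. Three mechanisms hide $\xi$:

- The entry probabilities $\lambda_{ib}$ are so far apart that hazards cannot reverse the order of two entry rooms.
- A search moves back and forth between rooms. Searching one more room, even the safe one, therefore increases exposure to an unsafe room.
- The roof sends the robot to a random room. A stationary policy that searched this room on the way up must search it again, so one unsafe searched room outweighs the bonus.

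### C. Knowledge transfer

Transfer of weights between robots with different skills was studied experimentally in [1]. In our building it gives an exponential saving. Consider a second robot that always reaches the room it chooses from a landing. Its other transitions and all its features are those of the first robot.

*Proposition 1:* If the evaluator is known to be one of the $\mathbf w^\xi$, the second robot identifies it with $n(d-1)$ queries.

Part 1 of Theorem 2 holds under the same promise. For $d=2$, the first robot thus needs $\Omega(2^n)$ queries about its own policies, whereas $n$ queries about the second robot's policies give it an optimal policy.

## VI. Conclusion

For exact IRLE with stationary deterministic policies, the size of the MDP does not give a polynomial bound on the number of queries. Its size and $\log(2/p)$ together do. The dependence on $\log(2/p)$ is linear, up to polynomial factors in the size, over the range given by Corollary 1.

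The exponential examples use doubly exponentially small probabilities, which (2) shows to be unavoidable. Their optimality gaps are also tiny, so they do not obstruct additive approximation. The Sieve algorithm bounds queries only, and we make no claim of computational efficiency.

Two questions remain. One is the correct polynomial factor in Corollary 1. The other is whether, for every fixed $k$, some polynomial bound independent of $p$ exists. By Theorem 2, its degree would have to grow at least linearly in $k$.

## Appendix

### Proof of Theorem 1

Write $N=|\mathcal S|$ and $m=|\mathcal S||\mathcal A|$.

*Lemma 1:* Over all $\pi\in\Pi$ and all $(s,a)$ with $x^\pi(s,a)>0$, the integer $\lceil\log x^\pi(s,a)\rceil$ takes at most $\Lambda=8N^2\log(2/p)$ values.

*Proof:* Such a value $x$ is the discounted number of visits to a state $s$ reachable under $\pi$. Let $t\le N-1$ be the first time at which $s$ has positive probability. That probability is at least $p^N$. Put $\beta=(p/2)^N$.

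If $\gamma\le1/2$, then $x\in[p^N\gamma^t,2\gamma^t]$.

Suppose $\gamma>1/2$. Let $H$ be the hitting time of $s$, and let $H^+$ be the return time when starting at $s$. With $\gamma^\infty=0$,
$$x=\frac{\mathrm E[\gamma^H]}{1-\mathrm E[\gamma^{H^+}]},$$
and the numerator lies in $[\beta,1]$.

If $s$ is transient, a simple path leads from $s$ to a state from which $s$ is unreachable. Hence $\Pr(H^+=\infty)\ge p^N$, the denominator lies in $[\beta,1]$, and $x\in[\beta,1/\beta]$.

If $s$ is recurrent, then from any state of its class it is visited in the next $N$ steps with probability at least $p^N$. Hence $\mathrm E[H^+]\le Np^{-N}\le1/\beta$. Since $1-\gamma\le1-\gamma^{H^+}\le(1-\gamma)H^+$, we get $(1-\gamma)x\in[\beta^2,1]$.

For every $\gamma$, then, all the values lie in at most $2N$ fixed intervals, each with endpoint ratio at most $\beta^{-2}$. Each interval contributes at most $2N\log(2/p)+2\le4N\log(2/p)$ integers. ■

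*Lemma 2:* $\tau=O(K\log K)$.

*Proof:* Take an upset sequence $\pi_0,\dots,\pi_u$. Put $x_j=x^{\pi_j}$ and $v_j=x_j-x_{j-1}$, and index coordinates by $e\in\mathcal S\times\mathcal A$. By (1), for each $j\ge1$ there is a vector $y_j\ge0$ with
$$0=\langle y_j,x_j\rangle<\langle y_j,x_0\rangle\le\dots\le\langle y_j,x_{j-1}\rangle=:L_j. \tag{3}$$

Choose $\epsilon>0$ such that $\epsilon y_j(e)\le L_j$ for all $j$ and $e$. Let $M_j(e)$ be the maximum of $\epsilon$ and of the numbers $2^{\lceil\log x_i(e)\rceil}$ with $i\le j$ and $x_i(e)>0$. By Lemma 1, each $M_j(e)$ increases at most $\Lambda$ times as $j$ grows. By (3) and nonnegativity,
$$y_j(e)M_{j-1}(e)\le2L_j. \tag{4}$$

Define
$$B_j=\frac1m\,\mathrm{diag}\big(M_j(e)^2\big),\qquad\Sigma_j=\sum_{i=1}^jv_iv_i^\top,\qquad\Phi_j=\frac{\det(B_j+\Sigma_j)}{\det B_j}.$$
Then $\Phi_0=1$. Since $|v_i(e)|\le M_j(e)$ for $i\le j$,
$$\Sigma_j(e,e)\le mu\,B_j(e,e). \tag{5}$$
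Hadamard's inequality gives $\Phi_u\le(1+mu)^m$. To bound $\Phi_u$ from below we consider two kinds of step.

Suppose first that $M_j=M_{j-1}$, and let $A=B_{j-1}+\Sigma_{j-1}$. By (3), the numbers $\langle y_j,v_i\rangle$ for $i<j$ are nonnegative and sum to at most $L_j$. Together with (4), this gives $y_j^\top Ay_j\le4L_j^2+L_j^2$. By Cauchy–Schwarz,
$$L_j^2=\langle y_j,v_j\rangle^2\le(y_j^\top Ay_j)(v_j^\top A^{-1}v_j).$$
Hence $\Phi_j/\Phi_{j-1}=1+v_j^\top A^{-1}v_j\ge6/5$.

Otherwise, raise the diagonal entries from $B_{j-1}$ to $B_j$ one at a time, keeping $\Sigma_{j-1}$ fixed. By the Schur complement formula, the determinant ratio depends on one entry $b=B(e,e)$ through a factor $1+z/b$. Here $z$ is independent of $b$, and $0\le z\le\Sigma_{j-1}(e,e)$ by positive semidefiniteness. By (5), this factor starts at no more than $1+mu$, and it stays at least 1. Each raise therefore divides the ratio by at most $1+mu$. Adding $v_jv_j^\top$ afterwards cannot decrease the ratio.

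There are at most $m\Lambda$ raises in total, so
$$(6/5)^{u-m\Lambda}\le(1+mu)^{m(\Lambda+1)}.$$
It follows that $u=O(m\Lambda\log(m\Lambda))$, and $m\Lambda=8K$. ■

*Proof of Theorem 1:* We first bound the number of rounds, using the symmetrisation argument of [5]. Fix the state of the algorithm before a round, and consider $2\tau+1$ independent uniform draws from $C$. Call a draw *free* if some $\mathbf w\in\mathcal W$ satisfies both of the following:

- the draw is optimal for $\mathbf w$ and strictly better than every other draw;
- for any other draws $\pi,\pi'$, the inequality $Eval_{\mathbf w^*}(\pi)\ge Eval_{\mathbf w^*}(\pi')$ implies $Eval_{\mathbf w}(\pi)\ge Eval_{\mathbf w}(\pi')$.

Listed by nonincreasing $Eval_{\mathbf w^*}$, the free draws form an upset sequence. There are thus at most $\tau$ of them. By symmetry, the last draw is free with probability less than $1/2$.

Run the round with the first $2\tau$ draws. If the last draw stays in $C$, the weight vector that keeps it there shows that it is free. The round therefore at least halves $|C|$ in expectation. So $C$ is nonempty after $j$ rounds with probability at most $|\Pi|2^{-j}$, and the expected number of rounds is $O(|\mathcal S|\log|\mathcal A|)$. By Lemma 2, each round uses $O(K\log^2K)$ queries.

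For correctness, take any $\mathbf w$ in the final set $W$. It agrees with all answers, so the incumbent's evaluation under $\mathbf w$ never decreased. If the final incumbent were not optimal for $\mathbf w$, a policy optimal for $\mathbf w$ would never have left $C$. Hence $\hat\pi$ is optimal for every $\mathbf w\in W$, including $\mathbf w^*$.

Finally, let $\mathbf w$ lie in the relative interior of the nonempty convex set $W$, and let $\pi$ be optimal for $\mathbf w$. The linear function $\mathbf w'\mapsto\langle\mathbf w',\mu(\hat\pi)-\mu(\pi)\rangle$ is nonnegative on $W$ and vanishes at $\mathbf w$. It therefore vanishes on all of $W$, so $\pi$ is optimal for $\mathbf w^*$. ■

### Proof of Theorem 2

Throughout, the evaluator is $\mathbf w^0$ or some $\mathbf w^\xi$. On each floor the hazards lie in $[0,1]$, and at most one is below $\alpha$.

For a policy, let $X_i$ and $Y_{ib}$ be its expected discounted costs from landing $i$ and from room $(i,b)$. A query compares values of $X_1$. We have $Y_{ib}=0$ for $b\notin I_i$, and
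$$X_i=\gamma\lambda_{i\sigma_i}(q_i+Y_{i\sigma_i})\quad(i\le n),\qquad X_{n+1}=-\rho+\frac\gamma{nd}\sum_{i,b}Y_{ib}, \tag{6}$$
$$Y_{ib}=h_{ib}+\gamma\eta X_{i+1}+\sum_{c\in I_i\setminus\{b\}}\theta^{\ell_{bc}}Y_{ic}\qquad(b\in I_i). \tag{7}$$

Let $M$ be the largest absolute value among these quantities. The coefficients of $X_{i+1}$ and the $Y_{ic}$ in (7) sum to at most $1/2$, and $q_i\le\rho$. Hence $M\le\rho+1+M/2$, which gives
$$|X_i|<3,\qquad|Y_{ib}|<3. \tag{8}$$

For $b\in I$, consider all walks $P$ in the complete graph that start at $b$ and stay in $I$, including the walk with no edges. Let $\ell(P)$ be the total length of $P$, and put
$$F_i(b,I)=\sum_P\theta^{\ell(P)}h_{i,\mathrm{end}(P)},\qquad G(b,I)=\sum_P\theta^{\ell(P)}\in[1,2].$$
Iterating (7) gives
$$Y_{ib}=F_i(b,I_i)+\gamma\eta\,G(b,I_i)X_{i+1}\qquad(b\in I_i). \tag{9}$$

*Lemma 3:* If $I\ne I'$ both contain $b$, then $|F_i(b,I)-F_i(b,I')|\ge16\eta$, and the sign of the difference is the same for all our evaluators.

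*Proof:* Let $\mathcal P$ be the set of walks from $b$ that stay in $I$ but not in $I'$, and define $\mathcal P'$ symmetrically. All other walks cancel in the difference, and at least one of the two sets is nonempty.

A shortest walk $P$ in $\mathcal P$ is a simple path ending outside $I'$. Its last edge $g$ is therefore used by no walk in $\mathcal P'$. If both sets are nonempty, their shortest walks $P$ and $P'$ are simple paths with different edge sets, so they have different lengths. After exchanging $I$ and $I'$ if necessary, we may assume that $\mathcal P'$ is empty or that $\ell(P)<\ell(P')$. This choice does not involve the hazards.

Put $\ell_0=\ell(P)+\ell(g)$, so that $\ell_0\le2(1+3+\dots+3^{E-1})=Z-1$. If $P'$ exists, the longest edge belonging to exactly one of $P,P'$ lies in $P'$. Let its length be $3^j$. Since $g$ belongs only to $P$,
$$\ell(P')-\ell_0\ge3^j-2(1+3+\dots+3^{j-1})=1.$$
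Thus every walk in $\mathcal P'$ has length greater than $\ell_0$.

A walk from $b$ is determined by its sequence of edge lengths, so at most $2^{s-1}$ walks have length $s\ge1$. The total contribution of $\mathcal P'$ is therefore at most
$$\sum_{s>\ell_0}2^{s-1}\theta^s\le(2\theta)^{\ell_0+1}\le2^Z\theta^{\ell_0+1}\le\tfrac12\alpha\theta^{\ell_0}.$$

One endpoint of $g$ has hazard at least $\alpha$. Both $P$ and its extension back along $g$ belong to $\mathcal P$, so one of them contributes at least $\alpha\theta^{\ell_0}$. Hence
$$F_i(b,I)-F_i(b,I')\ge\tfrac12\alpha\theta^{\ell_0}\ge\theta^Z=16\eta.\qquad■$$

Call every policy *ordinary* for $\mathbf w^0$, and every policy except $\pi^\xi$ *ordinary* for $\mathbf w^\xi$. For a policy, let $f$ be the first floor with $\sigma_f\notin I_f$, and put $f=n+1$ if there is none.

*Lemma 4:* An ordinary policy has $X_i>0$ for all $i\le f$, and $Y_{i\sigma_i}>0$ for all $i<f$.

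*Proof:* By (6), (9) and backward induction, it suffices to show that $X_f>0$. If $f\le n$, then $X_f=\gamma\lambda_{f\sigma_f}q_f>0$.

Suppose $f=n+1$. Every entry room is searched and the policy is ordinary, so some searched room has hazard at least $\alpha$. Assume $X_{n+1}=-z$ with $z\ge0$. Costs are nonnegative until the roof is reached, so the expected discounted cost from any state is at least $-z$. By (7), every $Y_{ib}$ is then at least $-z/2$, and one is at least $\alpha-z/2$. Now (6) gives
$$-z\ge-\rho+\frac{\gamma\alpha}{nd}-\frac z2=\rho-\frac z2,$$
which is impossible. ■

*Lemma 5:* The policy $\pi^\xi$ is the unique optimal policy for $\mathbf w^\xi$.

*Proof:* By Lemma 4 it suffices to show that $\pi^\xi$ has $X_1<0$. For this policy, (7) reads $Y_{i\xi_i}=\gamma\eta X_{i+1}$, and all other $Y_{ib}$ vanish.

Let $M^+=\max\{0,X_1,\dots,X_{n+1}\}$. Then $Y_{ib}\le M^+/2$, and (6) gives $M^+\le\delta+M^+/2$. Hence every $Y_{ib}\le\delta$, and $X_{n+1}\le-\rho+\delta\le-\rho/2$. It follows that $Y_{n\xi_n}\le-\gamma\eta\rho/2\le-2q_n$.

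Suppose $Y_{i\xi_i}\le-2q_i$. Then
$$X_i\le-\gamma\lambda_{i\xi_i}q_i\le-\gamma4^{1-d}q_i^{\,d}<0.$$
If $i>1$, this gives $Y_{i-1,\xi_{i-1}}\le-\gamma^2\eta4^{1-d}q_i^{\,d}\le-2\delta q_i^{\,d}=-2q_{i-1}$. Backward induction yields $X_1<0$. ■

*Lemma 6:* If $\pi,\pi'\ne\pi^\xi$, then $\mathbf w^\xi$ and $\mathbf w^0$ give the same answer to the query $(\pi,\pi')$.

*Proof:* Both policies are ordinary for both evaluators. Primes denote quantities belonging to $\pi'$. Let $i$ be the first floor on which $(\sigma_i,I_i)\ne(\sigma_i',I_i')$ or $\sigma_i\notin I_i$. If there is none, the policies coincide.

Below floor $i$, the policies agree and search their entry rooms. By (6) and (9), for a given evaluator, one strictly increasing affine function takes $X_i$ to $X_1$ and $X_i'$ to $X_1'$. It is therefore enough to compare $X_i$ with $X_i'$.

By Lemma 4 and (8), $Y_{i\sigma_i}$ is zero if $\sigma_i\notin I_i$ and lies in $(0,3)$ otherwise. The same holds for $\pi'$. There are four cases.

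1. The entry rooms differ, say $\sigma_i<\sigma_i'$. Then $X_i<4\gamma\lambda_{i\sigma_i}\le\gamma\lambda_{i\sigma_i'}q_i\le X_i'$.
2. The entry room is common and neither policy searches it. Then $X_i=X_i'$.
3. The entry room is common and exactly one policy searches it. That policy has the larger cost.
4. The entry room is common and both policies search it. Then $I_i\ne I_i'$. By Lemma 4 and (8), the last term of (9) lies in $(0,6\eta)$ for both policies. The sign of $X_i-X_i'$ is thus the sign in Lemma 3.

In each case the outcome is the same for both evaluators. ■

*Proof of Theorem 2:* Fix the random choices of a method and run it against $\mathbf w^0$. If it never shows $\pi^\xi$, then by Lemma 6 its run against $\mathbf w^\xi$ is identical.

For part 1, at most $2U+1$ policies are shown or output in the run against $\mathbf w^0$. By Lemma 5, the method fails against $\mathbf w^\xi$ whenever $\pi^\xi$ is not among them. Averaging over $\xi$ and the random choices gives the bound.

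For part 2, note that $\pi^\xi$ is not optimal for $\mathbf w^0$: by Lemma 4 and (6), leaving room $(1,\xi_1)$ is strictly cheaper. No output is therefore correct for both $\mathbf w^0$ and $\mathbf w^\xi$. With probability one, an exact method must show all $d^n$ policies $\pi^\xi$ to $\mathbf w^0$. This takes at least $d^n/2$ queries.

For part 3, we have $q_1=\delta^{1+d+\dots+d^{n-1}}$, so
$$\lambda_{ib}\ge(q_1/4)^{d-1}=4^{1-d}\delta^{d^n-1}\ge\delta^{d^n}.$$
Every other positive probability is at least $\delta$, so $p\ge\delta^{d^n}$. For $d=2$ the parameters are $\theta=2^{-7}\gamma$, $\eta=2^{-25}\gamma^3$ and $\rho=\gamma/(32n)$. Hence $\delta=2^{-34}\gamma^6/n$, as required. ■

### Proof of Corollary 1

*Proof:* The upper bound follows from (2) and the tournament.

For the lower bound, put $\nu=\log(2^{34}N/\gamma^6)=O(\log(N/\gamma))$. If $\log(1/p)<2\nu$, it suffices that $\mathcal Q\ge1$. This holds already for one state whose two actions have features $(1,0)$ and $(0,1)$.

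Otherwise, take the largest $n\ge1$ with $3n+2\le N$ and $2^n\nu\le\log(1/p)$. Parts 2 and 3 of Theorem 2 give $\mathcal Q\ge2^{n-1}$. By maximality, either $n>(N-5)/3$ or $2^{n+1}>\log(1/p)/\nu$, and each alternative gives the claim. ■

### Proof of Proposition 1

*Proof:* For the second robot, the first equation of (6) becomes $X_i=\gamma(\lambda_{i\sigma_i}q_i+Y_{i\sigma_i})$. Equations (7)–(9) hold with the same proofs.

Fix a floor $i$. Take $d$ policies that agree below floor $i$ and search their entry rooms there, the $b$th of which has $\sigma_i=b$ and $I_i=\{b\}$. As in Lemma 6, their values of $X_1$ are ordered like their values of $X_i$. By (7) and (8), the $b$th policy satisfies
$$|X_i/\gamma-h_{ib}|\le\delta+3\eta\le4\eta<\alpha/2 .$$
The hazard is zero for $b=\xi_i$ and at least $\alpha$ otherwise. The unique best of these policies therefore has $b=\xi_i$, and $d-1$ queries find it. Repeating this on each floor determines $\xi$. ■

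## References

[1] V. Freire da Silva, A. H. Reali Costa, and P. Lima, "Inverse reinforcement learning with evaluation," in *Proc. IEEE International Conference on Robotics and Automation*, 2006.

[2] A. Y. Ng and S. Russell, "Algorithms for inverse reinforcement learning," in *Proc. International Conference on Machine Learning*, 2000.

[3] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.

[4] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, and M. R. Walter, "Eliciting user preferences for personalized multi-objective decision making through comparative feedback," in *Advances in Neural Information Processing Systems*, 2023.

[5] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2017.

[6] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff, "Combinatorial optimization using comparison oracles," arXiv:2511.15142, 2025.

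[7] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. Conference on Learning Theory*, 2008.

[8] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Mathematics of Operations Research*, vol. 36, no. 4, 2011.

[9] T. Kitahara and S. Mizuno, "A bound for the number of different basic solutions generated by the simplex method," *Mathematical Programming*, vol. 137, 2013.

[10] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, no. 1, 2018.

[11] M. Kaul and L. A. Végh, "Markov decision processes have exponential straight line complexity," arXiv:2612.34243, 2026.
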